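# A Short Proof of Szpankowski's Asymptotic Optimality Theorem Under Cramér's Condition, Which Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random optimization problem has $m$ feasible solutions, each valued by a sum of $N$ independent weights with a fixed distribution of mean $\mu$. Szpankowski's theorem asserts that if $N\to\infty$ and $\log m=o(N)$, then the best and worst values are both $N\mu+o(N)$, in probability and, under a monotonicity assumption, almost surely. The theorem is stated for weights with a finite third moment, and in that form it is false. It holds for all such problems exactly when the weights satisfy Cramér's condition, that is, have a finite exponential moment. This note proves it under that condition in two short paragraphs, using only Markov's inequality and the Borel–Cantelli lemma.

## 1. INTRODUCTION

Let $Z_{\max}$ and $Z_{\min}$ be the largest and smallest total weight among $m$ feasible solutions, each made of $N$ objects with independent, identically distributed random weights. Different solutions may share objects. The quadratic assignment problem and certain location and pattern matching problems have this form.

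Theorem 1 of Szpankowski [9] says that $Z_{\max}/N$ and $Z_{\min}/N$ tend to the mean weight $\mu$ when $N\to\infty$ and $\log m=o(N)$. The convergence is in probability, and it is almost sure if the optimal values are monotone in the index $n$ of the instance. For $\mu\neq0$, every feasible solution is then asymptotically optimal.

One hypothesis must be corrected. The statement in [9] asks only for three moments, but its proof uses the large deviation expansion of [6, XVI.7], which requires
$$E e^{s|w|}<\infty\quad\text{for some } s>0, \tag{1}$$
where $w$ denotes a generic weight. No other proof can avoid (1): Section 2.1 gives a counterexample for every distribution with finite mean that violates it. So I do not prove the statement as printed. I prove its full conclusion for every weight distribution for which it is true, under a weaker monotonicity assumption.

The proof in [9] combines that expansion with Gaussian extreme value asymptotics and a dyadic blocking argument taken from Kingman. Earlier, Burkard and Fincke [4] proved convergence in probability for bounded weights, and Frenk, van Houweninge and Rinnooy Kan [7] proved almost sure convergence for quadratic assignment. Albrecher, Burkard and Çela [1] later approached the question through partition functions.

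The shortest earlier route I know is the exponential bound of Bernstein, Cramér and Chernoff [5], followed by a union bound. It forms the first paragraph of the proof below, and I claim no novelty for it. Summing that bound over $n$ gives almost sure convergence only under an extra growth assumption such as $\log n=o(N)$, so it does not yield the whole theorem.

The simplification offered here lies in the remaining step: *among the instances with a given $N$, only the first and the last need to be examined.* Interpolating by monotonicity is a classical idea. With these blocks, however, the normalization is constant inside each block, so there is no interpolation error to estimate and no growth assumption to make. The necessity of (1) is a version of the known converse to exponential convergence in the law of large numbers (see [3, 8]), and is proved directly below.

## 2. RESULTS

### 2.1 Optimization Problems with Sum-Objective Function

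Instance $n$ has a set $\mathcal B_n$ of feasible solutions, and solution $\alpha$ consists of a set $\mathcal S_n(\alpha)$ of objects. All instances are defined on one probability space. Put
$$W_\alpha=\sum_{i\in\mathcal S_n(\alpha)}w_i(\alpha),\qquad Z_{\max}(n)=\max_{\alpha\in\mathcal B_n}W_\alpha,\qquad Z_{\min}(n)=\min_{\alpha\in\mathcal B_n}W_\alpha .$$
The assumptions are as follows.

**(A)** There are $m=m_n\ge1$ feasible solutions, each with $N=N_n$ objects, and $N_n\to\infty$.

**(B)** The $N$ weights of each solution are independent, with a fixed distribution $F$ of finite mean $\mu$. Dependence between solutions, and between instances, is arbitrary.

Call the nonempty sets $\{n:N_n=k\}$ the *levels*. They are finite by (A). The last assumption concerns either one of the sequences $Z=Z_{\max}$ and $Z=Z_{\min}$.

**(C)** On each level, $Z(n)$ is monotone in $n$, in either direction.

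In [9], $Z_{\max}$ is assumed nondecreasing and $Z_{\min}$ nonincreasing over all $n$, and $m_n$ is assumed nondecreasing. This implies (C). Note also that (C) holds automatically when $N_n$ is strictly increasing.

**Theorem 1.** *Assume (A), (B), Cramér's condition (1), and*
$$\log m=o(N). \tag{2}$$
*Then $Z_{\max}/N\to\mu$ and $Z_{\min}/N\to\mu$ in probability. Each limit holds almost surely if the corresponding sequence satisfies (C). If $\log n=o(N)$, both hold almost surely without (C).*

**Proof.** Put $D_n=\max_\alpha|W_\alpha/N-\mu|$ and $M=Ee^{s|w-\mu|}\in[1,\infty)$. Fix $0<t\le1$. The power series of the exponential gives $e^{tx}\le 1+tx+t^2e^{|x|}$, and hence
$$Ee^{\pm ts(w-\mu)}\le 1+Mt^2\le e^{Mt^2}.$$
By independence, each of the $2m$ variables $e^{\pm ts(W_\alpha-N\mu)}$ has mean at most $e^{Mt^2N}$. If $D_n\ge 2Mt/s$, one of them is at least $e^{2Mt^2N}$. Markov's inequality and (2) therefore give
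$$\Pr\{D_n\ge 2Mt/s\}\le 2m\,e^{-Mt^2N}\le e^{-t^2N/2}, \tag{3}$$
the second inequality for all large $n$. As $t$ is arbitrarily small, $D_n\to0$ in probability. If $\log n=o(N)$, the bound is summable in $n$, and $D_n\to0$ almost surely by Borel–Cantelli.

Now assume (C), and let $J$ consist of the first and last index of every level. Each value of $N$ occurs at most twice in $J$, so the bound (3) is summable over $J$. By Borel–Cantelli, applied with $t=1,\frac12,\frac13,\dots$, almost surely $D_n\to0$ along $J$. Given any $n$, let $a$ and $b$ be the ends of its level. Then $Z(n)$ lies between $Z(a)$ and $Z(b)$, and all three instances have the same $N$. Thus
$$|Z(n)/N-\mu|\le\max(D_a,D_b).$$
The right side tends to $0$ almost surely, because $N_a=N_b=N_n\to\infty$ forces $a,b\to\infty$. ∎

**Remark.** Suppose $m\to\infty$, and take $t=\sqrt{2\log m/N}$ in the first inequality of (3). With probability at least $1-2/m$, every solution then has value $N\mu+O(\sqrt{N\log m})$. This is the error term noted in [9].

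Since every $W_\alpha$ lies between $Z_{\min}$ and $Z_{\max}$, the theorem has the following consequence.

**Corollary.** *Assume (A), (B), (1), (2) and $\mu\ne0$. Then the relative error of any algorithm that returns a feasible solution tends to $0$ in probability. It tends to $0$ almost surely if both $Z_{\max}$ and $Z_{\min}$ satisfy (C).* ∎

The rest of this subsection shows that (1) cannot be weakened. It is not needed for the proof above.

**Proposition.** *Let $F$ have finite mean and violate (1). There is a sequence of problems satisfying (A), (B), (C) and (2), with $m\to\infty$ and all weights of each instance independent, such that almost surely $D_n\ge1$ for all large $n$. If the weights are nonnegative, then $m$ and $Z_{\max}$ can be taken nondecreasing, with $Z_{\max}>N(\mu+1)$ eventually.*

**Proof.** After replacing $w$ by $-w$ if necessary, $Ee^{sw}=\infty$ for all $s>0$. For each $n$ there are then arbitrarily large integers $N$ with
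$$\Pr\{w-\mu>2N\}\ge e^{-N/n},$$
since otherwise the upper tail would decay exponentially. Choose such an $N=N_n\ge n$, with $N_n/n$ increasing. By the weak law of large numbers, it can be taken so large that a sum of $N-1$ independent copies of $w-\mu$ is at least $-N$ with probability at least $\frac12$. A sum of $N$ weights then exceeds $N(\mu+1)$ with probability at least $\frac12e^{-N/n}$.

Put $m=\lceil ne^{N/n}\rceil$, so that (2) holds. Let the feasible solutions be the rows of the $m\times N$ corner of one infinite array of independent weights. Then
$$\Pr\{Z_{\max}\le N(\mu+1)\}\le\left(1-\tfrac12e^{-N/n}\right)^m\le e^{-n/2},$$
and Borel–Cantelli applies. Assumption (C) holds because $N_n$ is strictly increasing. For nonnegative weights no sign change is needed, and enlarging the corner cannot decrease $Z_{\max}$. ∎

For instance, the Pareto law $\Pr\{w>x\}=x^{-4}$, $x\ge1$, has a finite third moment and violates (1). The printed theorem fails even if both monotonicity requirements of [9] are imposed at once, as the next example shows.

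**Example.** Take an infinite array $(w_{ji})$ of independent symmetric variables with $\Pr\{|w|>x\}=x^{-4}$ for $x\ge1$. Let $N=n^2$, and split $\{1,\dots,N\}$ into the blocks $I_k=\{(k-1)^2+1,\dots,k^2\}$, $k\le n$. A solution chooses a row $j\le N^9$ and a sign for each block. Its weights are the first $N$ entries of that row, multiplied by the chosen signs.

By symmetry, (B) holds with $\mu=0$. Also $m=2^nN^9$ satisfies (2), and
$$Z_{\max}=-Z_{\min}=\max_{j\le N^9}\ \sum_{k\le n}\Big|\sum_{i\in I_k}w_{ji}\Big|$$
is nondecreasing in $n$. A row sum exceeds $N^2$ if its first entry does and the other entries have nonnegative sum. This has probability at least $N^{-8}/4$. Hence $\Pr\{Z_{\max}\le N^2\}\le e^{-N/4}$, and $Z_{\max}/N\to\infty$ almost surely.

A third moment does suffice for much smaller $m$. Baum and Katz [2] show that it implies $\Pr\{|W_\alpha-N\mu|>\varepsilon N\}=o(N^{-2})$ for every $\varepsilon>0$. The union bound then gives convergence in probability when $m=O(N^2)$.

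### 2.2 Bottleneck and Capacity Optimization Problems

In this subsection only, let
$$Z_{\min}=\min_\alpha\max_i w_i(\alpha),\qquad Z_{\max}=\max_\alpha\min_i w_i(\alpha).$$
No moments are needed here, and (B) is replaced by the following.

**(B′)** The weights of each solution are independent, with a fixed continuous distribution function $F$.

The same argument gives the quantile limits in Theorem 2 of [9]. I make no claim about the finer bounds or the relative errors asserted there.

**Theorem 2.** *Under (A), (B′) and (2), $F(Z_{\min})\to1$ and $F(Z_{\max})\to0$ in probability. Each limit holds almost surely if the corresponding sequence satisfies (C).*

**Proof.** The variables $F(w_i(\alpha))$ are uniform on $[0,1]$. For $0<u<1$, each of the events $\{F(Z_{\min})\le u\}$ and $\{F(Z_{\max})\ge1-u\}$ therefore has probability at most $mu^N$. This is at most $u^{N/2}$ for large $n$, and so is summable over $J$. Conclude as in the second paragraph of the proof of Theorem 1. ∎

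The worst values lie between the optimal values and the corresponding endpoints of the distribution, so they obey the same limits.

## 3. APPLICATIONS

The three examples of [9] are recovered below, under the stated hypotheses on the weights. None of them needs monotone optimal values.

### 3.1 The Quadratic Assignment Problem

Let $A$ and $B$ be the $n\times n$ corners of two independent infinite arrays, each with i.i.d. entries of finite variance. A permutation $\pi$ has cost $\sum_{i,j}a_{ij}b_{\pi(i)\pi(j)}$. Here $m=n!$, $N=n^2$ and $\mu=Ea_{11}Eb_{11}$. If the entries are bounded, Theorem 1 shows that $Z_{\min}/n^2$ and $Z_{\max}/n^2$ tend to $\mu$ almost surely.

In general, form $A'$ and $B'$ by setting to zero all entries of absolute value above $K$. By Cauchy–Schwarz, every cost changes by at most
$$\|A-A'\|\,\|B\|+\|A\|\,\|B-B'\|,$$
in the Frobenius norm. By the strong law of large numbers, this bound divided by $n^2$ converges almost surely to a constant, which tends to $0$ as $K\to\infty$. The truncated means converge as well. The conclusion therefore persists, even when the products violate (1).

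### 3.2 Location Problem on Graphs

Give the arcs of the complete directed graph on $n$ vertices i.i.d. weights $w_{ij}$ satisfying (1), and fix $L$. A set $\alpha$ of $L$ vertices has value $\sum_{i\notin\alpha}\max_{j\in\alpha}w_{ij}$. The $N=n-L$ summands are i.i.d. and satisfy (1), and $m\le n^L$. By Theorem 1, the best and worst values, divided by $n-L$, tend almost surely to the expected maximum of $L$ independent weights.

### 3.3 Pattern Matching Problem

Take a cyclic text of length $n$ and a pattern of length $K\le n$, with all symbols independent and symbol $v$ having probability $p_v$. Each of the $m=n$ alignments scores a sum of $N=K$ independent indicators with mean $P=\sum_vp_v^2$. If $\log n=o(K)$, the last clause of Theorem 1 shows that the best and worst scores are $KP+o(K)$ almost surely.
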